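\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[plainpages=false,pdfpagelabels]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}


\begin{document}

\begin{frontmatter}

\title{A short proof of the semicircle law for Tyler's M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be Tyler's M-estimator for $n$ observations from a generalized spherical population of dimension $d$. Frahm and Glombek showed that, as $d\to\infty$ and $d/n\to0$, the empirical spectral distribution of $\sqrt{n/d}\,(T-I)$ tends to the semicircle law and its extreme eigenvalues tend to $\pm2$, in probability. Their proof rests on D\"umbgen's high-dimensional expansion of the estimator. We replace this expansion by three moment computations and a contraction argument. The main observation is that Tyler's weights, evaluated at the sample covariance matrix of a normal sample, have exactly the distribution $\chi^2_n/n$. No further restriction on the growth of $n$ and $d$ is needed.
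\end{abstract}

\end{frontmatter}

\section{Introduction}

When the dimension of a sample grows together with its size, the eigenvalues of a scatter estimator often spread out according to a deterministic law. For a symmetric $d\times d$ matrix $A$ with eigenvalues $\lambda_1(A)\leq\ldots\leq\lambda_d(A)$, this spread is recorded by the empirical spectral distribution function (ESD)
$$F^A(x)=\frac1d\,\#\{i:\lambda_i(A)\leq x\}.$$
The limit that concerns us is the semicircle law $F_{\mathrm{sc}}$, which has the density
\begin{equation}
\label{semi}
\frac{1}{2\pi}\sqrt{4-x^2},\qquad -2\leq x\leq2.
\end{equation}
Let $X_1,\ldots,X_n$ be independent $N_d(0,I)$ vectors, $n>d$, and put
$$S=\frac1n\sum_{j=1}^nX_jX_j^t,\qquad S^*=\sqrt{\frac nd}\,(S-I).$$
We use two classical facts about these Gaussian matrices.
\begin{itemize}
\item[(A)] If $d\to\infty$ and $d/n\to0$, then $F^{S^*}(x)\to F_{\mathrm{sc}}(x)$ in probability for every $x\in\mathbb{R}$ \citep{baiyin}.
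\item[(B)] For $s>0$, with probability at least $1-2e^{-s^2/2}$, all $d$ singular values of the matrix $(X_1,\ldots,X_n)$ are within $\sqrt d+s$ of $\sqrt n$ \citep[Theorem II.13]{ds}.
\end{itemize}

\citet{fg} carried the semicircle law over to the robust estimator $T$ of \citet{tyler}. The difficulty is that $T$ is only defined implicitly, and that one has to show $T-S=o_P(\sqrt{d/n})$ in spectral norm. For this step they quote Theorem 5.4 of \citet{dumbgen}, whose main tool is a linear expansion of Tyler's functional that is uniform in the dimension. We know of no other earlier proof that covers all sequences with $d\to\infty$ and $d/n\to0$.

Later work has different aims. \citet{zcs} and \citet{rkn} compare $T$ with $S$ when $d$ is proportional to $n$. They bound the largest deviation among the $n$ weights of the estimator, with constants that depend on $d/n$. \citet{fm} and \citet{lr} use operator scaling to bound $T-I$. The latter paper attains the order $\sqrt{d/n}$, but with an unspecified constant, so it identifies neither the limiting spectrum nor its edges.

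This note proves the comparison of $T$ and $S$ directly. Although the goal is a bound in spectral norm, we solve Tyler's equation in Frobenius norm and measure the weights in Euclidean norm. The linear map to be controlled then acts between Euclidean spaces, so a trace bounds its norm. An exact $\chi^2$ identity supplies the accuracy that these larger norms demand. As a result, the comparison needs no expansion of the estimator, no inversion of a derivative, no covering argument and no tail bound for the weights. Apart from textbook material, we quote only (A), (B) and the fact that $T$ is well defined.

Section \ref{tyler} recalls the estimator and states the theorem. Section \ref{proofs} contains the proof, and Section \ref{outlook} notes what the method leaves open.

\section{Tyler's M-estimator}
\label{tyler}

Let $X_1,\ldots,X_n$ be nonzero vectors in $\mathbb{R}^d$, where $n>d\geq2$. Tyler's M-estimator with center $0$ is the symmetric positive definite solution $T$ of
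\begin{equation}
\label{def}
T=\frac dn\sum_{j=1}^n\frac{X_jX_j^t}{X_j^tT^{-1}X_j},\qquad\tr T=d.
\end{equation}
There is exactly one such solution if, for $1\leq k<d$, every $k$-dimensional subspace contains fewer than $nk/d$ of the vectors \citep[Theorems 1 and 2]{kt}. In particular, this is so if any $d$ of the vectors are linearly independent.

Following \citet{fg}, a population $X$ is called \textit{generalized spherical} if $X\overset{\mathrm{d}}{=}RU$, where $U$ is uniform on the unit sphere of $\mathbb{R}^d$ and $R$ is a real random variable. The factor $R$ may be negative, may depend on $U$ and need not have any moments. It is understood that $P(R=0)=0$, since (\ref{def}) is otherwise undefined. Nonzero factors cancel from each summand of (\ref{def}). Hence $T$ is almost surely well defined, and it has the same distribution for all generalized spherical populations.

\begin{theorem}[Frahm and Glombek]
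Let $T$ be the estimator (\ref{def}) for $n$ independent observations from a generalized spherical population in $\mathbb{R}^d$, and let $T^*=\sqrt{n/d}\,(T-I)$. If $n,d\to\infty$ and $d/n\to0$, then
\begin{enumerate}
\item $F^{T^*}$ converges in probability to the semicircle law (\ref{semi}), and
\item $\lambda_1(T^*)\toP-2$ and $\lambda_d(T^*)\toP2$.
\end{enumerate}
\end{theorem}

Several ideas in our proof have precedents. We pass from $T$ to $S$ through the sample covariance matrix of the directions, which essentially gives the linear term in the expansion of \citet{dumbgen}. We construct a solution of (\ref{def}) near a known matrix by a fixed point theorem and then appeal to uniqueness. This is a standard perturbation device, and \citet{zcs} apply it to the weights. The sources closest to the individual estimates are named below.

\section{Proof of the theorem}
\label{proofs}

Put $y=d/n$. All limits refer to $d\to\infty$ and $y\to0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\one=(1,\ldots,1)^t\in\mathbb{R}^n$. For every symmetric $d\times d$ matrix $A$, let $A^*=(A-I)/\sqrt y$.

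By Section \ref{tyler}, it is enough to treat $X_j\sim N_d(0,I)$. The directions $U_j=X_j/|X_j|$ are then uniform on the sphere and independent of the lengths $|X_j|$. Set
$$P_j=U_jU_j^t,\qquad Q_j=P_j-\frac1dI,\qquad V=y\sum_{j=1}^nP_j=I+y\sum_{j=1}^nQ_j.$$
For positive definite $A$, define the weight vector $w(A)\in\mathbb{R}^n$ by
$$w_j(A)=\frac{1}{U_j^tA^{-1}U_j}.$$
In this notation, (\ref{def}) says that $T=y\sum_jw_j(T)P_j$ and $\tr T=d$. Our aim is
\begin{equation}
\label{aim}
\|T^*-S^*\|_2\toP0.
\end{equation}
It will follow from four propositions. The first shows that the whole vector $w(S)$ stays at bounded distance from $\one$, however large $n$ is.

\begin{prop}
\label{weights}
For every $j$, we have $n\,w_j(S)\sim\chi^2_n$. Consequently,
$$\e\,|w(S)-\one|^2=2.$$
\end{prop}

\begin{proof}
Take $j=1$ and condition on $X_1$. A common rotation of all observations changes neither $w_1(S)$ nor the law of $X_2,\ldots,X_n$, so we may assume that $U_1$ is the first coordinate vector. The Cauchy--Schwarz inequality then gives $w_1(S)=\min\{v^tSv:v_1=1\}$, that is,
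$$n\,w_1(S)=|X_1|^2+\min_{v_1=1}\sum_{j=2}^n(v^tX_j)^2.$$
The last minimum is the squared distance from the first row of $(X_2,\ldots,X_n)$ to the span of the other $d-1$ rows. This span is independent of the first row and almost surely has codimension $n-d$ in $\mathbb{R}^{n-1}$. So the minimum has the law $\chi^2_{n-d}$, whatever the value of $X_1$. Since $|X_1|^2\sim\chi^2_d$, the sum has the law $\chi^2_n$. Each weight therefore has mean $1$ and variance $2/n$.
\end{proof}

The $\chi^2_{n-d}$ law used here is the classical one for a residual sum of squares. A related fact, the beta law of $X_j^tS^{-1}X_j/n$, is used by \citet[Lemma 3.2]{zcs}. Next, we compare $S$ with $V$.

\begin{prop}
\label{lengths}
We have
$$\e\|S^*-V^*\|_F^2=2\qquad\text{and}\qquad\e\|S^*-V^*\|_2^4\leq\frac{60}{n}+\frac{12}{d}.$$
\end{prop}

\begin{proof}
Write $D=S^*-V^*=\sqrt y\sum_j\xi_jP_j$, where $\xi_j=|X_j|^2/d-1$. The $\xi_j$ are independent of each other and of the directions, and
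$$\e\xi_j=0,\qquad\e\xi_j^2=\frac2d,\qquad\e\xi_j^4=\frac{12(d+4)}{d^3}\leq\frac{60}{d^2}.$$
Thus $\e\tr D^2=yn\cdot2/d=2$. A term of $\e\tr D^4$ vanishes unless its four indices coincide or form two pairs. For each of the three pairings, with values $i\neq j$, the trace of the product of projections is $(U_i^tU_j)^2$ or $(U_i^tU_j)^4$, and so has mean at most $1/d$. Hence
\[
\e\|D\|_2^4\leq\e\tr D^4\leq y^2\left(n\,\frac{60}{d^2}+3n^2\,\frac{4}{d^2}\,\frac1d\right)=\frac{60}{n}+\frac{12}{d}.\qedhere
\]
\end{proof}

The effect of a change of weights on the sum $\sqrt y\sum_jw_jQ_j$ is measured by
\begin{equation}
\label{eps}
\varepsilon=\sqrt y\,\max_{z\in\mathbb{R}^n,\,|z|=1}\Big\|\sum_{j=1}^nz_jQ_j\Big\|_F.
\end{equation}
This is the quantity that governs quantum expansion in \citet{fm}. The idea of bounding it by a low moment of a Gram matrix appears in \citet{klr}, for $n$ of order at least $d^{4/3}$. A cubic polynomial is enough for our whole range.

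\begin{prop}
\label{gram}
We have $\e(\varepsilon^2-y)_+^3\leq4/d+2y$. In particular, $\varepsilon\toP0$.
\end{prop}

\begin{proof}
Let $G$ be the $n\times n$ Gram matrix with entries $G_{ij}=\tr(Q_iQ_j)=U_j^tQ_iU_j$. Then $\varepsilon^2=y\lambda_n(G)$. Write $G=aI_n+H$, where $a=1-1/d$ and $H$ has zero diagonal. The function $x(x-a)^2$ is nonnegative at every eigenvalue of $G$, so
\begin{equation}
\label{cubic}
(\lambda_n(G)-1)_+^3\leq\tr(GH^2)=\tr H^3+a\tr H^2.
\end{equation}
For fixed symmetric matrices $A,B$ of trace zero, the normal distribution satisfies $\e[(X_j^tAX_j)(X_j^tBX_j)]=2\tr(AB)$. Dividing by $\e|X_j|^4=d(d+2)$ gives
$$\e[(U_j^tAU_j)(U_j^tBU_j)]=\kappa\tr(AB),\qquad\kappa=\frac{2}{d(d+2)}\leq\frac{2}{d^2}.$$
We apply this to $U_2$ given $U_1$, and then to $U_3$ given $U_1,U_2$, and obtain
$$\e H_{12}^2=\kappa a,\qquad\e[H_{12}H_{23}H_{31}]=\kappa\,\e H_{12}^2=\kappa^2a.$$
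Only distinct indices contribute to $\tr H^2$ and $\tr H^3$. So the right side of (\ref{cubic}) has mean at most $n^3\kappa^2+n^2\kappa\leq4n^3/d^4+2n^2/d^2$. Multiplication by $y^3$ gives the stated bound, and Markov's inequality gives the limit.
\end{proof}

The last proposition is deterministic. It applies to every sample in which any $d$ vectors are linearly independent. Put
$$r=1+\|S^*-V^*\|_F,\qquad K=|w(S)-\one|+12r.$$

\begin{prop}
\label{fixed}
If $\sqrt y\,(\|S^*\|_2+r)\leq1/2$ and $\varepsilon K<1$, then
$$\|T^*-V^*\|_F\leq\varepsilon K.$$
\end{prop}

\begin{proof}
Let $\mathcal{B}$ be the closed ball of symmetric matrices $A$ with $\|A^*-V^*\|_F\leq1$. Every $A\in\mathcal{B}\cup\{S\}$ satisfies $\|A^*-S^*\|_F\leq r$, so by the first assumption its eigenvalues and its weights lie in $[1/2,3/2]$. This includes $A=V$.

For $A,B\in\mathcal{B}\cup\{S\}$, the symmetric matrix $M=B^{-1}-A^{-1}=A^{-1}(A-B)B^{-1}$ satisfies $\|M\|_F\leq4\|A-B\|_F$, and
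$$|w_j(A)-w_j(B)|=w_j(A)\,w_j(B)\,|U_j^tMU_j|\leq\tfrac94|MU_j|.$$
Moreover, $\sum_j|MU_j|^2=\tr(MVM)/y\leq\tfrac32\|M\|_F^2/y$. As $9\sqrt{3/2}<12$, we get
\begin{equation}
\label{lip}
|w(A)-w(B)|\leq12\,\|A^*-B^*\|_F.
\end{equation}
The choice $B=S$ shows that $|w(A)-\one|\leq K$ on $\mathcal{B}$.

Now define
$$\Phi(A)=I+y\sum_{j=1}^nw_j(A)Q_j.$$
For $A,B\in\mathcal{B}$, it follows from (\ref{eps}) and (\ref{lip}) that
\begin{align*}
\|\Phi(A)^*-V^*\|_F&\leq\varepsilon\,|w(A)-\one|\leq\varepsilon K,\\
\|\Phi(A)^*-\Phi(B)^*\|_F&\leq\varepsilon\,|w(A)-w(B)|\leq12\varepsilon\,\|A^*-B^*\|_F.
\end{align*}
Since $12\varepsilon\leq\varepsilon K<1$, the map $\Phi$ is a contraction of $\mathcal{B}$ into itself. By Banach's theorem it has a fixed point $A\in\mathcal{B}$, and $\|A^*-V^*\|_F\leq\varepsilon K$.

It remains to identify $A$. The $Q_j$ have trace zero, so $\tr A=d$. Also, $A=\Phi(A)$ has the form
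$$A=cI+y\sum_{j=1}^nw_j(A)P_j$$
with a scalar $c$. Multiply by $A^{-1}$ and take traces. Since $w_j(A)\tr(A^{-1}P_j)=1$, the result is $d=c\tr A^{-1}+d$, and hence $c=0$. Thus $A$ is a positive definite solution of (\ref{def}), and uniqueness gives $A=T$.
\end{proof}

We can now prove the theorem. By (B) with $s=d^{1/4}$, with probability tending to one the eigenvalues of $S^{1/2}$ are within $\sqrt y\,(1+d^{-1/4})$ of $1$, and then
\begin{equation}
\label{edge}
\|S^*\|_2\leq2(1+d^{-1/4})+\sqrt y\,(1+d^{-1/4})^2=2+o(1).
\end{equation}
Propositions \ref{weights} and \ref{lengths} show that $r$ and $K$ are bounded in probability, so $\varepsilon K\toP0$ by Proposition \ref{gram}. Both assumptions of Proposition \ref{fixed} therefore hold with probability tending to one. On that event,
$$\|T^*-S^*\|_2\leq\varepsilon K+\|V^*-S^*\|_2.$$
The last term tends to zero in probability by Proposition \ref{lengths}. This proves (\ref{aim}).

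Fix $\eta>0$. If $\|T^*-S^*\|_2\leq\eta$, the min-max principle gives $|\lambda_i(T^*)-\lambda_i(S^*)|\leq\eta$ for all $i$, and so
$$F^{S^*}(x-\eta)\leq F^{T^*}(x)\leq F^{S^*}(x+\eta).$$
By (\ref{aim}), (A) and the continuity of $F_{\mathrm{sc}}$, we conclude that $F^{T^*}(x)\toP F_{\mathrm{sc}}(x)$ for every $x$. This is the first assertion.

For the second, (\ref{aim}) and (\ref{edge}) give $P(\|T^*\|_2\leq2+\eta)\to1$. On the other hand, $F_{\mathrm{sc}}(-2+\eta)>0$ and $F_{\mathrm{sc}}(2-\eta)<1$. The first assertion thus implies that $\lambda_1(T^*)\leq-2+\eta$ and $\lambda_d(T^*)>2-\eta$ with probability tending to one. As $\eta$ was arbitrary, the theorem follows. \qed

\section{Outlook}
\label{outlook}

The proof also gives a rate. Since $\varepsilon=O_P\big((1/d+d/n)^{1/6}\big)$ by Proposition \ref{gram}, Propositions \ref{lengths} and \ref{fixed} yield, for a normal sample,
$$\|T^*-V^*\|_F+\|T^*-S^*\|_2=O_P\left(\Big(\frac1d+\frac dn\Big)^{1/6}\right).$$
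We have not tried to optimize the exponent.

\citet{fg} also ask about almost sure convergence. Our moment bounds do not give summable error probabilities in general, so they do not settle this. The argument does not recover the proportional case of \citet{zcs} either. Proposition \ref{weights} remains valid there, but $\varepsilon^2\geq y(1-1/d)$ no longer tends to zero. It would be interesting to know whether the $\chi^2_n$ identity can shorten that proof as well.

\end{document}
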